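# Which Geodesic Kernels Regularize? The Lasry–Lions Process for Lower-C² Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lasry–Lions process on a connected open subset $X$ of a Hilbert space, the kernel being half the squared geodesic distance of a weight $g$. For weights which are uniformly Lipschitz and lower-$C^2$ at their own scale we prove an alternative. If the second differences of $g$, integrated along short geodesics, are uniformly of second order, then the process with suitable small parameters turns bounded functions into locally $C^{1,1}$ functions. Otherwise no choice of the parameters makes all bounded Lipschitz functions Fréchet differentiable. In dimension at least two, the weight $1/\operatorname{dist}(\cdot,X^c)$ belongs to the first case if and only if $X^c$ is convex. When $X^c$ is not convex, a single function has nondifferentiable approximates for all parameters $0<\mu<\lambda\le1$.

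---

Bougeard, Penot and Pommellet [5] replace the quadratic term of the Moreau–Yosida formula by a general kernel $K$. For an open subset $X$ of a Hilbert space $E$ they suggest building $K$ on the distance

$$d(w,x)=\inf\Big\{\ell(c):=\int_0^1 g(c)\,|\dot c|\,dt\ :\ c \text{ joins } w \text{ to } x \text{ in } X\Big\},$$

where $g$ is a positive continuous weight. Their example is $g=1/\operatorname{dist}(\cdot,X^c)$, for which $d$ is the quasihyperbolic distance of Gehring and Palka [11]. For the quadratic kernel they also give a version [5, Theorem 2.6] of the theorem of Lasry and Lions [14], by which two successive convolutions produce a $C^{1,1}$ function. We determine how far these two ideas can be combined. Thus we take $K=\frac12d^2$ and, for $0<\mu<\lambda$,

$$f_\lambda(x)=\inf_{w\in X}\,[f(w)+\lambda^{-1}K(w,x)],\qquad f_{\lambda,\mu}(x)=\sup_{z\in X}\,[f_\lambda(z)-\mu^{-1}K(z,x)].\tag{1}$$

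The Lasry–Lions method has been extended to lower semicontinuous functions [2], to smooth Hamiltonians on compact manifolds [4] and, in a modified form, to superreflexive spaces [8]. The closest result is due to Azagra and Ferrera [3]. They prove the theorem on smooth Riemannian manifolds, possibly infinite dimensional, with bounded curvature and positive injectivity and convexity radii. They also show by an example that the curvature bound cannot simply be dropped. These results give sufficient conditions for smooth metrics, whereas the quasihyperbolic weight is in general only lower-$C^2$.

For uniformly lower-$C^2$ weights, in the sense of Section 1, we obtain a necessary and sufficient condition: the weight must be $C^{1,1}$ on average along geodesics (Theorem 3.2). In particular, if one pair of parameters always yields differentiable functions, then the full $C^{1,1}$ conclusion holds for small parameters. In dimension at least two the criterion has three consequences.

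- No modulus of continuity of $\nabla g$ weaker than the Lipschitz one is sufficient (Example 4.3).
- Bounded curvature is nevertheless not necessary (Example 4.4).
- The quasihyperbolic kernel regularizes exactly when $X^c$ is convex (Theorem 5.1). It therefore fails on every bounded domain, even on a ball.

Section 1 collects local properties of the kernel. Section 2 contains the main step, a mountain pass argument which converts differentiability of the approximates into a second order bound on $K$. The criterion is proved in Section 3 and applied in Sections 4 and 5.

Throughout, $E$ is a real Hilbert space with scalar product $(\cdot|\cdot)$, $X$ is a nonempty connected open subset, and $B(x,r)$ is the open ball for the norm. Curves are Lipschitz, $ds$ is arc length for the norm, and differentiable means Fréchet differentiable. We write $d_w=d(w,\cdot)$, $K_w=K(w,\cdot)$ and

$$\Delta_hu(x)=u(x+h)+u(x-h)-2u(x).$$

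## 1. Local Properties of Geodesic Kernels

For $x_0\in X$ let

$$g^{x_0}(y)=g(x_0)^{-1}g\big(x_0+g(x_0)^{-1}y\big).$$

The substitution $x=x_0+g(x_0)^{-1}y$ transforms $g$-lengths into $g^{x_0}$-lengths, so it commutes with (1). To work *in the chart at* $x_0$ means to make this substitution and to write $g$ again for $g^{x_0}$. Then $g(0)=1$.

We call $g$ *uniformly lower-$C^2$* if there is $A\ge1$ such that

(u) in every chart, $g$ is defined and $A$-Lipschitz on $B(0,1/A)$, and $g+A|\cdot|^2$ is convex on this ball.

**This condition is assumed from now on.** It holds with $A=4$ for the quasihyperbolic weight of every $X\neq E$. Indeed, in a chart this weight is a supremum of functions $|\cdot-y|^{-1}$ with $|y|\ge1$. On $B(0,\frac12)$ their gradients are bounded by $4$ and their Hessians are bounded below by $-8I$.

The letter $C$ denotes constants depending only on $A$. Fix $\rho\in\,]0,1/(100A)]$. In a chart we have $|g-1|\le0.1$ on $B(0,10\rho)$, and a curve issued from $B(0,\rho)$ with $\ell(c)<8\rho$ cannot leave this ball. Hence, for $w\in B(0,\rho)$,

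$$0.9\,|w-x|\le d(w,x)\le1.1\,|w-x|\qquad\text{if }\ \min(d(w,x),|w-x|)<7\rho.\tag{2}$$

In particular $(X,d)$ is complete.

For $0<r\le\rho$ let $\Gamma_r$ be the convex set of curves $c:[0,1]\to E$ with $|c(0)|<r$ and $|\dot c|\le3r$ a.e. Put $G=g^2$ and $\mathcal E(c)=\frac12\int_0^1G(c)|\dot c|^2dt$. Parametrizing almost shortest curves with constant $g$-speed, we see that for $w,x\in B(0,r)$

$$K(w,x)=\inf\{\mathcal E(c):c\in\Gamma_r,\ c(0)=w,\ c(1)=x\}.$$

A *geodesic* is a shortest curve parametrized in this way. With $g_\pm=g(c\pm\xi)$ and $G_\pm=g_\pm^2$ we have

$$\begin{aligned}2\Delta_\xi\mathcal E(c)&=\int_0^1\big[\Delta_\xi G(c)\,|\dot c|^2+2(G_+-G_-)(\dot c|\dot\xi)+(G_++G_-)|\dot\xi|^2\big]dt,\\ \Delta_\xi G(c)&=2g(c)\,\Delta_\xi g(c)+(g_+-g(c))^2+(g_--g(c))^2.\end{aligned}\tag{3}$$

The lemmas of this section rest on known devices. Averages of paths are used in [15], and perturbations of the end of a geodesic in [13]; see [7] for related estimates. For quasihyperbolic domains of $\mathbb R^n$, uniqueness and prolongation of short geodesics and convexity of small balls are proved in [12].

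**1.1. LEMMA.** *There is $C_0$, depending only on $A$, with the following properties when $C_0\rho\le\frac12$. If $r\le\rho$ and $w\pm k,\ x\pm h\in B(0,r)$, then*

$$K(w+k,x+h)+K(w-k,x-h)-2K(w,x)\ge(1-C_0r)|h-k|^2-|h|^2.\tag{4}$$

*For $w\in B(0,\rho)$ the function $K_w-\frac14|\cdot|^2$ is convex on $B(0,\rho)$. Two points of $B(0,r)$ are joined by a unique geodesic. It belongs to $\Gamma_r$ and depends continuously on its ends for the $H^1$ norm.*

*Proof.* Let $c\pm\xi\in\Gamma_r$. By (u), $\Delta_\xi g(c)\ge-2A|\xi|^2$, so the integrand in (3) is at least $(2-Cr)|\dot\xi|^2-Cr|\xi|^2$. Since $\int|\xi|^2\le2|\xi(i)|^2+2\int|\dot\xi|^2$ for $i=0,1$, we obtain

$$\Delta_\xi\mathcal E(c)\ge(1-C_0r)\int_0^1|\dot\xi|^2dt-C_0r\min(|\xi(0)|,|\xi(1)|)^2.$$

Taking almost minimizing curves for $c\pm\xi$ gives (4) and, when $k=0$, the inequality $\Delta_hK_w\ge\frac12|h|^2$. Applied to two terms of a minimizing sequence, the same estimate shows that the sequence is Cauchy in $H^1$. Applied to two geodesics, it gives uniqueness and, as $K$ is continuous, continuous dependence. ∎

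We fix $\rho=\rho(A)$ with $C_0\rho\le\frac12$. The next lemma is a standard variant of [5, Lemma 2.7].

**1.2. LEMMA.** *Let $u$ be continuous on an open ball $U$ of radius at most $1$, and let $0<\alpha\le1$. Suppose that $-N|h|^2\le\Delta_hu(x)\le N|h|^{1+\alpha}$ whenever $x\pm h\in U$. Then $u$ is of class $C^1$ and, for such $x,h$,*

$$|u(x+h)-u(x)-(\nabla u(x)|h)|\le2N|h|^{1+\alpha}.$$

*If $\alpha=1$, then $\nabla u$ is $9N$-Lipschitz on $U$.*

*Proof.* The function $\tilde u=u+\frac N2|\cdot|^2$ is convex. For $p\in\partial\tilde u(x)$ we have

$$0\le\tilde u(x+h)-\tilde u(x)-(p|h)\le\Delta_h\tilde u(x)\le2N|h|^{1+\alpha}.$$

This gives differentiability and the first estimate. For $y$ near $x$ and $|h|=|y-x|$, convexity yields

$$(\nabla\tilde u(y)-p|h)\le\tilde u(y+h)-\tilde u(x)-(p|y+h-x)\le8N|h|^{1+\alpha}.$$

The remaining assertions follow. ∎

**1.3. LEMMA.** *For $w,\ x\pm h\in B(0,\rho)$ one has $\Delta_hK_w(x)\le C|h|^{3/2}$. On $B(0,\rho)$ the function $K_w$ is of class $C^1$ and $|\nabla K_w|=g\,d_w$. Along a nonconstant geodesic $\gamma$ issued from $w$, one has $\nabla d_w(\gamma)=g(\gamma)\dot\gamma/|\dot\gamma|$ at almost all times for which $\gamma\in B(0,\rho)$.*

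*Proof.* In (3) let $c$ be the geodesic from $w$ to $x$, and let $\xi(t)=\max(0,1-(1-t)/\tau)\,h$ with $\tau=|h|^{1/2}$. Then

$$\Delta_hK_w(x)\le\Delta_\xi\mathcal E(c)\le C(\tau|h|+|h|^2/\tau)\le C|h|^{3/2},$$

and Lemma 1.2 applies. Off $w$ we have $|\nabla d_w|\le g$, while $d_w$ grows at unit rate with respect to $g$-length along geodesics issued from $w$. This proves the two formulas. ∎

In infinite dimensions we use an approximate prolongation of geodesics. The argument is the one familiar from Vlasov's almost convex sets [16].

**1.4. LEMMA.** *Let $u$ be $1$-Lipschitz on a complete metric space $(Y,d)$, let $p\in Y$ and $R>0$. Suppose that*

$$\limsup_{y\to x}\frac{u(y)-u(x)}{d(y,x)}=1$$

*whenever $d(x,p)<R$ and $u(x)\ge u(p)$. Then $\sup\{u(a):d(a,p)=R\}=u(p)+R$.*

*Proof.* Let $0<\kappa<1$. Ekeland's principle [9], applied on the closed ball of center $p$ and radius $R$, gives a point $a$ with $u(a)\ge u(p)+\kappa d(a,p)$ and $u\le u(a)+\kappa d(\cdot,a)$ on that ball. The hypothesis forces $d(a,p)=R$. Let $\kappa\to1$. ∎

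**1.5. LEMMA.** *Let $p\ne q$ belong to $B(0,\rho/10)$ and let $0<R\le\rho/2$. There are points $a_n\in B(0,\rho)$ with $d(a_n,p)=R$ and $d(a_n,q)\to R+d(p,q)$. The point $p_n$ which divides the geodesic from $a_n$ to $q$ in the ratio $R:d(p,q)$ converges to $p$.*

*Proof.* By Lemma 1.3, Lemma 1.4 applies to $u=d_q$ and provides the points $a_n$. Let $\beta=d(p,q)$. The function $R^{-1}K_{a_n}+\beta^{-1}K_q$ attains its minimum $d(a_n,q)^2/(2R+2\beta)$ at $p_n\in B(0,\rho)$. This minimum tends to $\frac12(R+\beta)$, which is the value at $p$. These functions are strongly convex on $B(0,\rho)$, uniformly in $n$, so $p_n\to p$. ∎

## 2. The Role of Functions with Two Wells

We work in a fixed chart. Let $a\ne b$ belong to $B(0,\rho/10)$. Put $d(a,b)=2L$, let $m$ be the midpoint of the geodesic joining them, and set

$$D=\min(d_a,d_b),\qquad f^{a,b}=\min(\tfrac12D^2-2L^2,\,0).$$

This function is $2L$-Lipschitz for $d$ and takes its values in $[-2L^2,0]$. Consider the following condition on the pair $(a,b)$:

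$(\mathrm e_\Lambda)$ $\quad\min(K_a(z),K_b(z))\le\frac12L^2+\Lambda K(z,m)$ whenever $d(z,m)\le L$.

**2.1. PROPOSITION.** *Let $0<\mu<\lambda$ and $|a|,|b|<\rho/(100\sqrt{1+\lambda})$. If $(f^{a,b})_{\lambda,\mu}$ is differentiable on $X$, then $(a,b)$ satisfies $(\mathrm e_\Lambda)$ with $\Lambda=(1+\lambda)/\mu$.*

*Proof.* Put $f=f^{a,b}$, $u=f_\lambda$ and $v=f_{\lambda,\mu}$. Since $d$ is a length metric and $\mu<\lambda$,

$$u=\min\Big(\frac{D^2}{2(1+\lambda)}-2L^2,\ 0\Big),\qquad u\le v\le f.\tag{5}$$

So $u$ is $2L$-Lipschitz for $d$, and $u$ and $v$ vanish outside the set $\{D<2L\sqrt{1+\lambda}\}\subset B(0,\rho/20)$. We extend $v$ by zero to $E$. For $x\in B(0,\rho/4)$ and $z\notin B(0,\rho)$ we have $K(z,x)/\mu>3L^2$, so such points $z$ play no part in the supremum defining $v(x)$.

(a) *The function $v$ is of class $C^1$.* On $B(0,\rho/4)$ it is the supremum of the equi-Lipschitz functions $\psi=u(z)-K_z/\mu$ with $z\in B(0,\rho)$. Expanding them at $x+th$ by Lemmas 1.2 and 1.3, we find $N$, independent of $z$, such that

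$$\psi(x+th)\le(1-t)\psi(x)+t\psi(x+h)+Nt|h|^{3/2}\qquad(0\le t\le1).$$

This inequality passes to $v$. Letting $t\to0$ gives

$$(\nabla v(x)|h)\le v(x+h)-v(x)+N|h|^{3/2}.$$

If $x_n\to x$, we apply this at $x_n$, with $|h|=s$, and use differentiability at $x$. We get $s\limsup_n|\nabla v(x_n)-\nabla v(x)|\le o(s)$. Thus $\nabla v$ is continuous.

(b) *For $x\in B(0,\rho/4)$ one has $0\le v(x)-u(x)\le4L\mu|\nabla v(x)|$.* Let $(z_k)$ be a maximizing sequence for $v(x)$ such that $d(x,z_k)$ has a limit $s$. Then $v(x)\le u(x)+2Ls$. If $0<t<s$, let $y_k$ be the point at distance $t$ from $x$ on the geodesic from $x$ to $z_k$. We have

$$v(y_k)\ge u(z_k)-\frac{(d(x,z_k)-t)^2}{2\mu}\ \longrightarrow\ v(x)+\frac{2st-t^2}{2\mu}.$$

On the other hand $v(y_k)\le v(x)+2t|\nabla v(x)|+o(t)$, uniformly in $k$. Hence $s\le2\mu|\nabla v(x)|$.

(c) *There are almost critical points between the wells.* Let $\kappa$ be the infimum of $\max_cv$ over all continuous paths $c$ from $a$ to $b$ in $E$. Each path meets $\{d_a=L\}$, where $D=L$. On the geodesic from $a$ to $b$ we have $D\le L$. By (5),

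$$v(a)=v(b)=-2L^2<\kappa<0.$$

We use the mountain pass theorem without compactness [6]: if $v\in C^1(E)$ and $\kappa>\max(v(a),v(b))$, there is a sequence $(x_n)$ with $v(x_n)\to\kappa$ and $\nabla v(x_n)\to0$. For large $n$ we have $x_n\in B(0,\rho/20)$. By (b) and the definition of $v$, we have $u(x_n)\to\kappa$ and

$$u(z)\le u(x_n)+\mu^{-1}K(z,x_n)+o(1)\qquad\text{uniformly in }z\in X.\tag{6}$$

(d) *The sequence $(x_n)$ converges to $m$.* Put $p_n=\nabla K_a(x_n)$ and $q_n=\nabla K_b(x_n)$. Their norms are bounded, and they stay away from $0$ because $\kappa>-2L^2$. Since $\kappa<0$, there is $s_0>0$ such that $u<0$ on $B(x_n,s_0)$ for large $n$. By (2), (5), (6) and convexity, for $|h|<s_0$,

$$\min\big(K_a(x_n)+(p_n|h),\ K_b(x_n)+(q_n|h)\big)\le\min\big(K_a(x_n),K_b(x_n)\big)+\Lambda|h|^2+o(1).\tag{7}$$

Suppose that $K_b(x_n)-K_a(x_n)$ stays above a positive number along a subsequence. Taking $h=sp_n/|p_n|$ with $s$ small and fixed gives $s|p_n|\le\Lambda s^2+o(1)$, which is impossible. By symmetry, $K_a(x_n)-K_b(x_n)\to0$. Hence $|p_n|^2-|q_n|^2\to0$ by Lemma 1.3.

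Now take $h=s(p_n+q_n)$ with $s<1/(2\Lambda)$ small and fixed. Both scalar products in (7) equal $\frac s2|p_n+q_n|^2+o(1)$, so that

$$(\tfrac s2-\Lambda s^2)\,|p_n+q_n|^2\le o(1).$$

Thus $\nabla(K_a+K_b)(x_n)\to0$. The function $K_a+K_b$ is strongly convex on $B(0,\rho)$ and attains its minimum at $m$. Therefore $x_n\to m$.

Passing to the limit in (6), we get $u(z)\le u(m)+K(z,m)/\mu$. If $d(z,m)\le L$ then $D(z)\le2L$, and by (5) this inequality is $(\mathrm e_\Lambda)$. ∎

Condition $(\mathrm e_\Lambda)$ controls only the smaller of two functions, at one point. It nevertheless leads to the following condition on the kernel, in which $0<R\le\rho$ and $M>0$:

(k) $\quad\Delta_hK_w(x)\le M|h|^2$ whenever $w,\ x\pm h\in B(0,R)$.

**2.2. PROPOSITION.** *Let $R\le\rho/100$ and $\Lambda\ge1$. If all pairs of distinct points of $B(0,5R)$ satisfy $(\mathrm e_\Lambda)$, then* (k) *holds with $M=C\Lambda$.*

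*Proof.* For such a pair let $p=\nabla K_a(m)=-\nabla K_b(m)$, so that $|p|=g(m)L\ge0.9L$. Let $0<|h|\le L/(4\Lambda)$ with $(p|h)\ge0$, and set

$$t=\frac{(p|h)+3\Lambda|h|^2}{|p|},\qquad z=m+h-t\frac p{|p|}.$$

Then $0\le t\le2|h|$, $(p|z-m)=-3\Lambda|h|^2$ and $|z-m|^2\le2|h|^2$. In particular $d(z,m)\le L$ and $K(z,m)\le2|h|^2$.

By convexity, $K_b(z)\ge\frac12L^2+3\Lambda|h|^2$. So $(\mathrm e_\Lambda)$ forces $K_a(z)\le\frac12L^2+2\Lambda|h|^2$. On the segment $[z,m+h]$, which has length $t$, we have $|\nabla K_a|=g\,d_a\le|p|+C|h|$. Therefore

$$K_a(m+h)\le K_a(m)+(\nabla K_a(m)|h)+C_1\Lambda|h|^2,\tag{8}$$

with $C_1$ depending only on $A$.

Let now $a\ne x$ belong to $B(0,R)$. Lemma 1.5, with $p=x$, $q=a$ and radius $d(a,x)$, gives points $b_n\in B(0,5R)$ such that the midpoints of $(a,b_n)$ tend to $x$. Thus (8) holds with $x$ in place of $m$, provided $(\nabla K_a(x)|h)>0$ and $|h|<d(a,x)/(4\Lambda)$.

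Let $\varphi$ be the restriction of $K_a$ to an open segment of $B(0,R)$, parametrized by arc length. Its derivative is continuous and strictly increasing. If $\varphi'(t)>0$ and $s>0$ is small, convexity and (8) give

$$\varphi'(t+s)-\varphi'(t)\le s^{-1}\big[\varphi(t+2s)-\varphi(t)-2s\varphi'(t)\big]\le4C_1\Lambda s.$$

This bound on a Dini derivative shows that $\varphi'$ is $4C_1\Lambda$-Lipschitz on the interval $\{\varphi'>0\}$. Reversing the segment gives the same on $\{\varphi'<0\}$. Hence $\varphi'$ is $4C_1\Lambda$-Lipschitz on the whole segment, and (k) follows. ∎

## 3. Differentiability and Smoothness along Geodesics

We now introduce the condition on the weight. Like (k), it refers to a chart and to constants $R\in\,]0,\rho]$ and $M>0$:

(g) $\quad\displaystyle\int_\gamma\Delta_hg\,ds\le M|h|^2$ for each $h\in B(0,R)$ and each geodesic $\gamma$ with ends in $B(0,R)$.

The integral equals $\ell(\gamma+h)+\ell(\gamma-h)-2\ell(\gamma)$. The condition clearly holds when $g$ has a Lipschitz gradient on $B(0,10\rho)$.

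**3.1. PROPOSITION.** *If* (k) *holds in a chart with constants $R,M$, then* (g) *holds in this chart with constants $R/100$ and $M'=M'(A,R,M)$.*

*Proof.* Let $\gamma$ join distinct points $p,q$ of $B(0,R/100)$. Take $a_n,p_n$ from Lemma 1.5, with radius $R/2$. By (2), $0.44R<|a_n|<R$. The geodesic $\gamma_n$ from $p_n$ to $q$ is an arc of the geodesic from $a_n$ to $q$. It lies in $B(0,R/20)$ and converges to $\gamma$ in $H^1$.

On $B(0,R/4)$ we have $d_{a_n}\ge R/6$, and $\nabla K_{a_n}$ is $9M$-Lipschitz by Lemma 1.2. Hence $\nabla d_{a_n}$ and the unit field $\nu=\nabla d_{a_n}/g$ are $N$-Lipschitz on this ball, with $N=N(A,R,M)$. By Lemma 1.3, $\dot\gamma_n=|\dot\gamma_n|\,\nu(\gamma_n)$. For $|h|<R/100$ it follows that

$$\begin{aligned}\ell(\gamma_n+h)-d_{a_n}(q+h)+d_{a_n}(p_n+h)&=\int_0^1g(\gamma_n+h)\big[1-(\nu(\gamma_n+h)|\nu(\gamma_n))\big]|\dot\gamma_n|\,dt\\&=\frac12\int_0^1g(\gamma_n+h)\,|\nu(\gamma_n+h)-\nu(\gamma_n)|^2\,|\dot\gamma_n|\,dt.\end{aligned}$$

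This quantity is at most $N^2|h|^2$ and vanishes for $h=0$. Using it for $h$, $-h$ and $0$, we find

$$\int_{\gamma_n}\Delta_hg\,ds\le\Delta_hd_{a_n}(q)-\Delta_hd_{a_n}(p_n)+2N^2|h|^2\le2(N+N^2)|h|^2.$$

Let $n\to\infty$. ∎

We write $\operatorname{osc}f=\sup f-\inf f$.

**3.2. THEOREM.** *For a uniformly lower-$C^2$ weight the following assertions are equivalent.*

(a) *There are $0<\mu<\lambda$ and $\eta>0$ such that $f_{\lambda,\mu}$ is differentiable on $X$ whenever $|f|\le\eta$ and $f$ is $\eta$-Lipschitz for $d$.*

(b) *Condition* (k) *holds in all charts with the same constants.*

(c) *Condition* (g) *holds in all charts with the same constants.*

(d) *For each $\theta\in\,]0,1[$ there are $\eta,N>0$ with the following property. If $f:X\to\mathbb R$ is bounded, $\lambda\operatorname{osc}f\le\eta$ and $0<\mu\le\theta\lambda$, then $f_{\lambda,\mu}$ is of class $C^1$, and near each $x_0\in X$ its gradient is Lipschitz with constant $Ng(x_0)^2/\mu$.*

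*Proof.* Assume (a). For $R$ small enough, independently of the chart, (a) and Proposition 2.1 apply to all functions $f^{a,b}$ with $a,b\in B(0,5R)$. Then Proposition 2.2 gives (b). Proposition 3.1 shows that (b) implies (c), and (d) obviously implies (a).

Assume (c), with constants $R,M$. Let $r\le R$ and $w,\ x\pm h\in B(0,r)$. In (3) take for $c$ the geodesic from $w$ to $x$, and take $\xi(t)=th$. Since $g+A|\cdot|^2$ is convex,

$$\Delta_{th}g\le\Delta_hg+2A|h|^2\qquad(0\le t\le1),$$

and the right side is nonnegative. As $|\dot c|^2\le3r|\dot c|$ and $G_++G_-\le2+Cr$, condition (g) gives

$$\Delta_hK_w(x)\le\big(1+C(1+M)r\big)|h|^2.\tag{9}$$

We conclude by a local form of the convexity argument of [14], [5, Section 2] and [3]. Choose $\varepsilon>0$ with $\theta(1+\varepsilon)<1-\varepsilon$. Then choose $r$ so that $C_0r\le\varepsilon$ and the factor in (9) is at most $1+\varepsilon$. Put $\eta=r^2/100$, and let $u=f_\lambda$, $v=f_{\lambda,\mu}$ with $f,\lambda,\mu$ as in (d).

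Since $\operatorname{osc}u\le\operatorname{osc}f$, it follows from (2) that for $x\in B(0,r/2)$ only points of $B(x,r/4)$ matter in the two formulas (1). Thus on $B(0,r/2)$ the function $u$ is an infimum over $w\in B(0,r)$, and on $B(0,r/4)$ the function $v$ is a supremum over $z\in B(0,r/2)$. On these balls they are Lipschitz and, by (9),

$$\Delta_ku\le(1+\varepsilon)|k|^2/\lambda,\qquad\Delta_hv\ge-2|h|^2/\mu.$$

For $x\pm h\in B(0,r/4)$ and $z\pm k\in B(0,r/2)$, inequality (4) now gives

$$\sum_\pm\Big[u(z\pm k)-\frac{K(z\pm k,x\pm h)}\mu\Big]\le2v(x)+\frac{\theta(1+\varepsilon)|k|^2-(1-\varepsilon)|h-k|^2+|h|^2}\mu.$$

The numerator is at most $N_0|h|^2$, with $N_0$ depending only on $\theta$ and $\varepsilon$. Taking the supremum over $z+k$ and $z-k$ yields $\Delta_hv\le N_0|h|^2/\mu$, and Lemma 1.2 applies. The factor $g(x_0)^2$ comes from the change of chart. ∎

## 4. Weights Which Do Not Regularize

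Call $x_0\in X$ a *bad point* if (g) fails in the chart at $x_0$ for every choice of the constants. By Theorem 3.2, one bad point provides a counterexample for each pair of parameters. With infinitely many, one function serves for all pairs with $\lambda\le1$.

**4.1. PROPOSITION.** *If there are infinitely many bad points, there is a bounded function $f$, Lipschitz for $d$, such that none of the functions $f_{\lambda,\mu}$, $0<\mu<\lambda\le1$, is differentiable on all of $X$.*

*Proof.* Choose bad points $x_n$ and radii $r_n\le\rho$ such that the sets $U_n=\{d(\cdot,x_n)<r_n\}$ are pairwise disjoint. By Propositions 2.2 and 3.1, in the chart at $x_n$ the ball $B(0,r_n/200)$ contains a pair $(a_n,b_n)$ violating $(\mathrm e_n)$. Put $f^n=f^{a_n,b_n}$ and $f=\inf_nf^n$. Then $f$ is bounded and $1$-Lipschitz for $d$.

Let $0<\mu<\lambda\le1$. By (5), $(f^n)_\lambda$ and $(f^n)_{\lambda,\mu}$ vanish where $d(\cdot,x_n)\ge r_n/4$. The function $f_\lambda=\inf_n(f^n)_\lambda$ is nonpositive and coincides with $(f^n)_\lambda$ on $U_n$. If $d(x,x_n)<r_n/2$ and $z\notin U_n$, then

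$$K(z,x)/\mu\ge r_n^2/8>\sup|f^n|.$$

Hence $f_{\lambda,\mu}=(f^n)_{\lambda,\mu}$ where $d(\cdot,x_n)<r_n/2$.

If $f_{\lambda,\mu}$ were differentiable on $X$, each $(f^n)_{\lambda,\mu}$ would be too. This contradicts Proposition 2.1 when $n\ge(1+\lambda)/\mu$. ∎

Although (g) involves only integrals, it detects even an isolated singularity.

**4.2. PROPOSITION.** *If $\dim E\ge2$, every point at which $g$ is not differentiable is bad.*

*Proof.* Suppose that (g) holds in a chart. We show that $g$ is differentiable at $0$.

Let $|e|=1$ and $0<r<R/2$. Write the geodesic from $0$ to $re$ as $\gamma=\sigma+\zeta$, where $\sigma(t)=tre$. Since $\int\dot\zeta=0$,

$$2\mathcal E(\gamma)=\int_0^1\big[G(\gamma)r^2+2(G(\gamma)-1)(re|\dot\zeta)+G(\gamma)|\dot\zeta|^2\big]dt\ge2\mathcal E(\sigma)-Cr^2\|\dot\zeta\|_2+0.8\|\dot\zeta\|_2^2.$$

As $\mathcal E(\gamma)\le\mathcal E(\sigma)$, we get $\|\zeta\|_\infty\le\|\dot\zeta\|_2\le Cr^2$. For $|h|\le r$, replacing $\gamma$ by $\sigma$ in (g) therefore changes the integral by at most $Cr^3$.

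Consider the convex function $\psi=g+A|\cdot|^2-1$. Taking $|h|=s$ small and $r=s^{2/3}$, we obtain

$$\int_0^r\Delta_h\psi(te)\,dt\le(M+C)s^2.\tag{10}$$

Fix a plane through $0$, and let $\Psi(t)$ be the mean of $\psi$ over the circle of center $0$ and radius $t$ in this plane. The function $\Psi$ is convex and nonnegative, with $\Psi(0)=0$. Let $e$ run over the unit circle, with $h$ in the plane and orthogonal to $e$. The mean of $\Delta_h\psi(te)$ is then

$$2\big[\Psi(\sqrt{t^2+s^2})-\Psi(t)\big].$$

This is nonnegative, and for $t\ge s$ it is at least $2s\Psi(s)/(3t)$. Averaging (10), we find

$$\Psi(s)\le\frac{5(M+C)\,s}{\log(1/s)}.$$

On the plane, $h\mapsto\Delta_h\psi(0)$ is nonnegative and convex, hence subharmonic. Its mean over $|h|=s$ is $2\Psi(s)$, so by Poisson's formula it is at most $6\Psi(s)$ for $|h|=s/2$. Our bound does not depend on the plane. Thus $\Delta_h\psi(0)=o(|h|)$, and the continuous convex function $\psi$ is differentiable at $0$. ∎

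In the next two examples $X=E$ and $\dim E\ge2$.

**4.3. EXAMPLE.** Let $\omega$ be a continuous, nondecreasing, subadditive modulus with $\omega(0)=0$ and $\omega(t)/t$ unbounded near $0$. For a unit vector $e$ put

$$g(x)=1+\varphi((x|e)),\qquad\varphi(t)=\frac12\int_0^{|t|}\min(\omega(s),1)\,ds.$$

This weight is convex, Lipschitz and at least $1$, so it satisfies (u). Its gradient has modulus of continuity $\omega$.

Segments of $e^\perp$ are geodesics. On them $\Delta_{te}g=2\varphi(t)\ge\frac12t\,\omega(t/2)$ for small $t>0$, and this is not $O(t^2)$. Hence all points of $e^\perp$ are bad and Proposition 4.1 applies. In particular the Lasry–Lions theorem fails for some weight of class $C^{1,\alpha}$, for each $\alpha\in\,]0,1[$.

**4.4. EXAMPLE.** Let $g(x)=1+|x|^p$ with $1<p<2$. This convex weight satisfies (u) with $A=4$. Considering separately the cases $|h|\le|x|/2$ and $|h|>|x|/2$, we get

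$$\Delta_hg(x)\le C|h|^2|x|^{p-2}\qquad(x\ne0).$$

For $t\le1$, the part of a geodesic lying in $B(0,t)$ has norm length at most $4t$: compare the arc between its first and last visits to the closed ball with the chord. Consequently $\int_\gamma|x|^{p-2}ds$ is bounded over all geodesics with $\ell(\gamma)\le1$. Since $g\ge1$, condition (g) holds in all charts with the same constants.

Thus Theorem 3.2(d) holds. Yet on any plane through the origin the curvature of the metric is asymptotic to $-p^2|x|^{p-2}$ as $x\to0$, so it is unbounded.

## 5. The Quasihyperbolic Kernel and Convexity of the Complement

Let $F=E\setminus X$ be nonempty and let $\delta=\operatorname{dist}(\cdot,F)$.

**5.1. THEOREM.** *Suppose $\dim E\ge2$ and $g=1/\delta$. The assertions of Theorem 3.2 hold if and only if $F$ is convex. If $F$ is not convex, there is a bounded function $f$, Lipschitz for $d$, such that none of the functions $f_{\lambda,\mu}$, $0<\mu<\lambda\le1$, is differentiable on all of $X$.*

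Let $S$ be the set of points of $X$ at which $\delta$ is not differentiable. We need a fact from best approximation theory, essentially contained in [10, 16, 17]. We include a proof, which uses Asplund's convex function [1].

**5.2. LEMMA.** *If $F$ is not convex, then $S$ is nonempty. If moreover $S$ is finite, then $X$ is a ball.*

*Proof.* The function

$$\Phi(x)=\tfrac12\big(|x|^2-\delta(x)^2\big)=\sup_{y\in F}\big[(x|y)-\tfrac12|y|^2\big]$$

is convex and continuous on $E$. Since $\delta$ is $1$-Lipschitz, $|y-x|\le\delta(x)$ for $y\in\partial\Phi(x)$.

Let $x\in X\setminus S$, and let $y_n\in F$ with $|x-y_n|\to\delta(x)$. Then $\Phi(x+h)\ge\Phi(x)+(y_n|h)-o(1)$ uniformly in $h$, and differentiability gives $y_n\to\nabla\Phi(x)$. So $\nabla\Phi(x)\in F$ and $|\nabla\delta(x)|=1$.

As $F$ is closed and not convex, there are $p\in X$ and $k\in E$ with $p\pm k\in F$. If $S$ were empty, Lemma 1.4, applied to $\delta$ on $E$, would give for each $R$ a point $a$ with $|a-p|=R$ and $\delta(a)\ge R+\frac12\delta(p)$. For large $R$ this contradicts $\delta(a)^2\le R^2+|k|^2$.

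Now suppose $S$ is finite. Let $x_0\in S$, $B=B(x_0,\delta(x_0))$ and $Q=\partial\Phi(x_0)\subset\overline B$. Let $y_0$ be a boundary point of $Q$. For $y\notin Q$, the minimizer $x$ of $\Phi+\frac12|\cdot-x_0-y|^2$ satisfies $x_0+y-x\in\partial\Phi(x)$. Hence $x\ne x_0$, and monotonicity gives $|x-x_0|\le|y-y_0|$. For $y$ near $y_0$ we thus have $x\in X\setminus S$ and $x_0+y-x\in F$. Letting $y\to y_0$, we get $y_0\in F$.

The boundary of $Q$ therefore misses $B$, so $B$ is either contained in $Q$ or disjoint from it. In the second case $Q$ is a convex subset of a sphere, hence a single point $y_0$. If then $x_n\to x_0$ and $y_n\in\partial\Phi(x_n)$, the points $y_n$ tend weakly to $y_0$, and $\limsup|y_n-x_0|\le|y_0-x_0|$. The convergence is thus strong, so $\Phi$ is differentiable at $x_0$, contrary to $x_0\in S$.

Hence $Q=\overline B$, and the boundary of $B$ lies in $F$. As $X$ is connected, $X=B$. ∎

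*Proof of Theorem 5.1.* If $F$ is convex, $\frac12\delta^2$ has a $1$-Lipschitz gradient. In each chart $\nabla g$ is then Lipschitz on $B(0,\frac14)$ with an absolute constant, so Theorem 3.2(c) holds.

Suppose $F$ is not convex. The set $S$ is nonempty, and its points are bad by Proposition 4.2. Hence the assertions of Theorem 3.2 fail. If $S$ is infinite, Proposition 4.1 provides $f$.

If $S$ is finite, we may assume by Lemma 5.2 that $X=B(0,1)$, so that $g(x)=1/(1-|x|)$. Let $e,e'$ be orthonormal, and put $\alpha=\rho/200$, $a=\alpha e$, $b=-\alpha e$. For a curve $c$ in $X$, with $\sigma=(c|e)$, we have $g(c)\ge(1-|\sigma|)^{-1}+|c|-|\sigma|$. Therefore

$$g(c)|\dot c|\ge\frac{-\dot\sigma}{1-|\sigma|}+(|\dot c|+\dot\sigma)+(|c|-|\sigma|)\,|\dot\sigma|.\tag{11}$$

The last two terms are nonnegative. So the segment $[a,b]$ is a geodesic, with $m=0$ and $L=-\log(1-\alpha)$.

Let $c$ join $a$ to $se'$, where $0<s<\alpha^2$. The first term on the right of (11) has integral $L$. Put $\tau=\sqrt s$ and choose $t_0$ with $\sigma(t_0)=\tau$.

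If $(c|e')\ge s/2$ on $[t_0,1]$, the integral of the third term is at least

$$\int_s^\tau\big(\sqrt{t^2+s^2/4}-t\big)\,dt\ge\frac{s^2}{12}\log\frac\tau s=\frac{s^2}{24}\log\frac1s.$$

Otherwise $(c|e')$ varies by at least $s/2$ on $[t_0,1]$, while $\sigma$ decreases from $\tau$ to $0$. The integral of the second term is then at least

$$\sqrt{\tau^2+s^2/4}-\tau\ge\frac{s^2}{12\sqrt s}.$$

It follows that $(d_a(se')-L)/s^2\to+\infty$ as $s\to0$. Since $d_b(se')=d_a(se')$ and $K(se',0)\le s^2$, the pair $(a,b)$ satisfies $(\mathrm e_\Lambda)$ for no $\Lambda$. By Proposition 2.1 we can take $f=f^{a,b}$. ∎

**5.3. Remark.** The failure is not caused by the growth of the weight at the boundary. Every $X\ne E$ carries weights satisfying (u) and Theorem 3.2(d) whose ratio to $1/\delta$ is uniformly as close to $1$ as we wish. A Whitney type gluing shows this.

Let $\varepsilon>0$ be small. The classical Lasry–Lions theorem on $E$ gives, for $k\in\mathbb Z$, a $1$-Lipschitz function $\delta_k$ with $|\delta_k-\delta|\le\varepsilon2^k$ and with a $(\varepsilon2^k)^{-1}$-Lipschitz gradient. Take a smooth function $\chi$ supported in $[\frac12,2]$ such that $\sum_k2^k\chi(2^{-k}t)=t$ for $t>0$, and put

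$$\tilde\delta=\sum_k2^k\chi(2^{-k}\delta_k).$$

At a point of $X$, only the indices with $\frac14\le2^{-k}\delta\le\frac94$ contribute. Hence $|\tilde\delta-\delta|=O(\varepsilon\delta)$, and $\nabla\tilde\delta$ is bounded and locally Lipschitz with constant $O(1/(\varepsilon\delta))$. The weight $1/\tilde\delta$ therefore satisfies (u) and Theorem 3.2(c).
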